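# Node Sampling as Spectral Sparsification: Statistical Generalization of Graph Neural Networks on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are often trained on a sample of the graph on which they will be used. Guarantees for this practice typically assume that the nodes lie on a manifold, or else deteriorate with the range of the filters. We remove both restrictions. Our main result is an analogue, for nodes, of the Spielman–Srivastava theorem on edge sampling. Every graph with $n$ nodes and minimum degree $d_{\min}$ has a reweighted induced subgraph on $\tilde O(\varepsilon^{-2}n/d_{\min})$ nodes that preserves each normalized Laplacian eigenvalue below $1/2$ up to a factor $1\pm\varepsilon$, however small that eigenvalue is. The subgraph is found by one round of random sampling. For a general sampling design, one parameter $\kappa$ takes the place of $n/d_{\min}$. We bound it for independent samples from manifolds, fractals and arbitrary metric spaces. We then prove that non-amplifying GNNs with $L$ layers, trained on $N$ sampled nodes, have generalization gap $\tilde O(L\sqrt{\kappa/N})$, independently of the width and of the range of the filters. The dependence on $\kappa$ and $N$ is optimal up to logarithms.

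## 1 Introduction

A graph neural network (GNN) alternates graph filters with pointwise nonlinearities. Its parameters do not depend on the number of nodes, so it can be trained on a small graph and deployed on a large one. The generalization gap measures how far the risk on the training graph can be from the risk on the population from which that graph was drawn.

Wang, Cerviño and Ribeiro (2025) set out to explain why this gap shrinks as the training graph grows. They model the nodes as $N$ samples from a $d$-dimensional manifold. For bandlimited inputs and networks of depth $L$ and width $F$, their bound has leading term $F^L(\log N/N)^{1/d}$ when $d\ge3$, and it increases with a continuity constant of the filters. They observe a decaying gap on citation, coauthorship and product networks, for which no underlying manifold is known. This raises the question that we study. What property of a graph allows a GNN to be trained on a sample of its nodes?

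The difficulty lies at the bottom of the spectrum. Communities, bottlenecks and long-range diffusion are described by Laplacian eigenvalues $\lambda\ll1$. Without geometry, standard concentration inequalities give only an additive error. The sample size that they require to resolve $\lambda$ therefore grows like $\lambda^{-2}$, and their error for a filter with $t$ diffusion steps grows like $t$. On a manifold, this loss is avoided by optimal transport or by elliptic regularity. Neither tool is available on a general graph.

We show that node sampling gives a *relative* error without any geometry. The governing quantity is the effective resistance between the neighborhoods of two adjacent nodes. We make four contributions.

1. We prove that a sampled graph preserves all small eigenvalues multiplicatively, and preserves filters of every range, once $N$ exceeds a parameter $\kappa$ by a polylogarithmic factor (Theorem 1).
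2. We give a sampling design with $\kappa\le4n/d_{\min}$ for every graph (Theorem 2). We also bound $\kappa$ for independent nodes in several models, including manifolds (Proposition 1).
3. We bound the generalization gap by $\tilde O(L\sqrt{\kappa/N})$ for node-level and graph-level tasks (Theorem 3 and Corollary 1). The bound involves no bandlimit, eigengap or parameter count.
4. We show that $\kappa$ is necessary for uniform sampling on every finite graph, and that the rates cannot be improved beyond logarithms (Theorem 4).

## 2 Related works

### 2.1 Generalization bounds of GNNs

**Node level tasks.** Transductive bounds, such as those of Esser et al. (2021), keep the whole graph and sample only the labels. When the graph itself is sampled, the analysis uses a graphon or latent-position model (Keriven et al., 2020; Ruiz et al., 2023) or a manifold (Wang et al., 2025). Keriven and Viegas (2026) place these results in a common framework for learning from a single graph. The graphon bounds depend on the degree or the Lipschitz constant of the filters. Our filter constant is invariant under dilations of frequency, an idea that goes back to the integral Lipschitz filters of Gama et al. (2020).

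**Graph level tasks.** Garg et al. (2020), Maskey et al. (2022) and Amran et al. (2026) bound the error due to observing finitely many graphs. Like Wang et al. (2025), we consider one sampled graph from each member of a fixed collection.

### 2.2 Spectra of sampled graphs

**Kernels and manifolds.** Additive convergence for general kernels is classical (Koltchinskii and Giné, 2000; von Luxburg et al., 2008). On manifolds with $d\ge3$ and connection radius $r$, García Trillos et al. (2020) obtain a relative error whose sampling term is $(\log N/(Nr^d))^{1/d}$. Sharper results for low eigenpairs are known on smooth manifolds (Calder and García Trillos, 2022; García Trillos et al., 2025) and for Euclidean Poisson clouds (Armstrong and Venkatraman, 2023). All of these relative bounds use the geometry of the space.

**Sparsification.** Spielman and Srivastava (2011) obtain relative error on every graph by sampling edges according to effective resistance, and they keep all nodes. Nodes can be removed by coarsening (Loukas, 2019) or by passing to a minor (Li and Schild, 2018). The latter work is the closest to Theorem 2. It preserves the Laplacian pseudoinverse on a given subspace through a sequence of adaptive contractions and deletions. We need induced subgraphs, because restriction to a set of nodes commutes with pointwise nonlinearities and contraction does not. Censor-Hillel et al. (2017) study connectivity under node sampling. Drawing edges, taking the induced subgraph and correcting for inclusion rates is the GraphSAINT scheme of Zeng et al. (2020). To our knowledge, no relative spectral guarantee on arbitrary graphs was known for a scheme of this kind.

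## 3 Preliminaries

### 3.1 Population graphs and sampled graphs

**Setup.** A *population graph* is a standard probability space $(\mathcal X,\mu)$ with a symmetric weight function $W\ge0$. A finite graph is the case in which $\mu$ is uniform on $n$ nodes. The degree $w(x)=\int W(x,y)\,d\mu(y)$ is assumed positive and integrable, and we scale $W$ so that $d\pi=w\,d\mu$ is a probability measure. Define
$$k(x,y)=\frac{W(x,y)}{w(x)w(y)},\qquad Pf(x)=\int k(x,y)f(y)\,d\pi(y),\qquad \Delta=I-P .$$
Thus $P$ averages over neighbors and $\Delta$ is the normalized Laplacian. Norms of signals are taken in $L^2(\pi)$, where both operators are self-adjoint. The energy of a signal is
$$\mathcal E(f)=\langle f,\Delta f\rangle=\tfrac12\iint k(x,y)(f(x)-f(y))^2\,d\pi(x)\,d\pi(y).$$
We assume $k\in L^2(\pi\otimes\pi)$, so that $P$ is compact. This always holds for finite graphs.

**Sampling.** A *design* is a symmetric probability density $q(x,y)$ with respect to $\pi\otimes\pi$, with marginal $q(x)>0$. For even $N\ge4$, draw $N/2$ independent pairs $(x_1,x_2),\dots,(x_{N-1},x_N)$ from it. The *sampled graph* has node masses and edge weights
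$$m_i=\frac1{Nq(x_i)},\qquad a_{ij}=\frac{k(x_i,x_j)}{\Lambda(x_i,x_j)}\quad(i\ne j),\qquad a_{ii}=0,$$
where $\Lambda(x,y)=Nq(x,y)+N(N-2)q(x)q(y)$ is the intensity of ordered pairs in the sample.

The design $q(x,y)=1/(w(x)w(y))$ gives *independent nodes* with law $\mu$. Then $a_{ij}=W(x_i,x_j)/(N(N-1))$, so the sampled graph is the usual kernel graph.

Write $\hat d_i=\sum_ja_{ij}$ and
$$(\hat Pu)_i=\hat d_i^{-1}\sum_ja_{ij}u_j,\qquad\hat\Delta=I-\hat P,\qquad\hat{\mathcal E}(u)=\tfrac12\sum_{i,j}a_{ij}(u_i-u_j)^2,$$
with $(\hat Pu)_i=0$ at isolated nodes. Let $\|u\|_m^2=\sum_im_i|u_i|^2$. The sampling operator is $(Tf)_i=f(x_i)$, and $J=TP$.

We list the eigenvalues of $\Delta$ below $1/2$ as $\lambda_1\le\lambda_2\le\cdots$, with multiplicity, and continue the list with infinitely many copies of $1/2$. The list $\hat\lambda_j$ is defined in the same way from $\hat\Delta$.

### 3.2 Graph neural networks

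**Filters and frequency response.** A *filter* is a bounded continuous matrix-valued function $H$ on $[0,\infty)$ that is $C^3$ on $(0,\infty)$. It acts on vector-valued signals by $H(\Delta)f=\sum_\lambda H(\lambda)\Pi_\lambda f$, where $\Pi_\lambda$ are the eigenprojections. Its *scale-free continuity constant* is
$$C_H=\frac12\int_0^\infty\lambda^2\|H'''(\lambda)\|\,d\lambda ,$$
where the matrix norm is the operator norm. This constant is unchanged when $H(\lambda)$ is replaced by $H(t\lambda)$. It vanishes for a constant weight matrix. It equals $1$ for the heat filter $e^{-t\lambda}$ and the PageRank filter $(1+t\lambda)^{-1}$ at every $t>0$, and for the lazy walk $(1-\lambda/2)_+^t$ at every $t\ge4$.

**Networks.** Given filters $\mathbf H=(H_1,\dots,H_L)$, an entrywise nonlinearity $\sigma$ and an input $f$, the features on the population graph and on the sampled graph are
$$f_l=\sigma\big(PH_l(\Delta)f_{l-1}\big),\qquad u_l=\sigma\big(\hat PH_l(\hat\Delta)u_{l-1}\big),\qquad f_0=f,\quad u_0=Tf. \tag{1}$$
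The last layer has one feature. Constant filters give a graph convolutional network with mean aggregation.

## 4 Generalization analysis of GNNs based on node sampling

**Definition 1.** The *neighborhood resistance* between $x$ and $y$ is
$$R(x,y)=\sup\{(Pf(x)-Pf(y))^2:\mathcal E(f)\le1\}.$$

This is the energy of the unit electrical flow that enters on the neighbors of $x$ and leaves on the neighbors of $y$. Without $P$, the formula gives the ordinary effective resistance. We set $kR=0$ wherever $k=0$.

**Assumption 1.** For almost all $x,y$ and for all $f\in L^2(\pi)$,
$$k(x,y)\le\kappa\,q(y),\tag{A1}$$
$$\int k(x,z)\,(Pf(x)-Pf(z))^2\,d\pi(z)\le\kappa\,q(x)\,\mathcal E(f),\tag{A2}$$
$$k(x,y)R(x,y)\le\kappa\,q(x,y)+\kappa^2q(x)q(y).\tag{A3}$$

Condition (A1) says that one sampled neighbor carries at most about a fraction $\kappa/N$ of a node's degree. Conditions (A2) and (A3) say that nodes and edges that matter for electrical flow are drawn often enough. Large degrees alone do not ensure this. Under uniform sampling of $n$ nodes, two equal cliques that share one node need $\kappa\gtrsim n$ in (A2). Two cliques joined by a perfect matching need $\kappa\gtrsim\sqrt n$ in (A3).

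Throughout, $c$, $C$ and the constants hidden in $\lesssim$ are absolute unless stated otherwise.

### 4.1 Spectral approximation via sampled graphs

**Theorem 1.** *Let Assumption 1 hold, let $0<\delta\le1/2$, and put $p=\log(N/\delta)$. Let $\varepsilon=Cp\sqrt{\kappa/N}$ for a general design, and $\varepsilon=C\sqrt{\kappa p/N}$ for independent nodes. If $\varepsilon\le1/2$, the following statements hold together with probability at least $1-\delta$.*

*(i) For all $i$ and $f$,*
$$|\hat d_i/m_i-1|\le\varepsilon,\qquad\big|\|Jf\|_m^2-\|Pf\|^2\big|\le\varepsilon\|f\|^2,\qquad\big|\hat{\mathcal E}(Jf)-\mathcal E(Pf)\big|\le\varepsilon\,\mathcal E(f).$$

*(ii) For all $j\ge1$,*
$$(1-\varepsilon)\lambda_j\le\hat\lambda_j\le(1+\varepsilon)\lambda_j .$$

*(iii) For all filters $H$ and all signals $f$,*
$$\|H(\hat\Delta)Jf-JH(\Delta)f\|_m\le C_H\,\varepsilon\,\|f\|.$$

*Proof.* See Appendices B and C.

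The mechanism is as follows. Applied to an eigenfunction with small eigenvalue $\lambda$, the sampled Laplacian makes an error of size $\varepsilon\sqrt\lambda$, which may be far larger than $\lambda$. Within the span of the sampled low-frequency eigenfunctions, however, the energy concentrates multiplicatively. The rest of the error lies in directions whose energy is of order one, where it has only a second-order effect.

The next result shows that Assumption 1 can be met on every finite graph. Let
$$s(y)=\operatorname*{ess\,sup}_xk(x,y),\qquad\kappa_*=\int s\,d\pi .$$
For a finite graph with transition matrix $P_{xy}$, this is $\kappa_*=\sum_y\max_xP_{xy}$. For an unweighted graph it follows that $\kappa_*\le n/d_{\min}$. More generally, $\kappa_*\le n/t+\#\{x:\deg x<t\}$ for every $t>0$.

**Theorem 2.** *If $\kappa_*<\infty$, the design*
$$q(x,y)\ \propto\ k(x,y)\,\big[R(x,y)+s(x)+s(y)\big]$$
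*satisfies Assumption 1 with $\kappa=4\kappa_*$. Consequently, for $0<\varepsilon\le1/2$, every finite weighted graph without loops or isolated nodes has a reweighted induced subgraph on*
$$O\big(\varepsilon^{-2}\kappa_*\log^2(\kappa_*/\varepsilon)\big)$$
*nodes that satisfies (i)–(iii).*

*Proof.* See Appendix D.

The design depends only on the graph, so one sample serves all signals and filters. Its size does not depend on the spectral gap. For example, if $d_{\min}\ge n/100$, a number of nodes that depends only on $\varepsilon$ suffices, although $\lambda_2$ can be of order $n^{-2}$.

In many models no importance sampling is needed.

**Proposition 1.** *Independent nodes satisfy Assumption 1 in the following cases, where $W$ and $w$ are given before normalization.*

*(a) Let $\varrho$ be any measurable pseudometric with values in $[0,\infty]$, let $\mu$ be arbitrary, and let $W=e^{-\varrho}$. If $w\ge w_{\min}>0$, one may take $\kappa=6/w_{\min}$.*

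*(b) Let $\varrho$ be a geodesic metric whose closed balls satisfy $c_0^{-1}t^d\le\mu(B(x,t))\le c_0t^d$ for $t\le\operatorname{diam}\mathcal X$. Suppose that $0<r\le\operatorname{diam}\mathcal X$ and*
$$c_0^{-1}\mathbb 1\{\varrho\le r\}\le W\le c_0e^{-\varrho/(c_0r)}.$$
*Then one may take $\kappa=C(c_0,d)\,r^{-d}$.*

*(c) For a regular edge-transitive graph on $n$ nodes, one may take $\kappa=2n/d_{\min}$.*

*Proof.* See Appendix D.

Part (a) requires no dimension, curvature or doubling condition. Part (b) contains the Gaussian graphs and $\epsilon$-graphs of Wang et al. (2025) on a connected manifold, with $r=\sqrt\epsilon$. It also allows boundaries, discontinuous densities and fractals such as the Sierpiński carpet. In all these spaces the relative error is $O(\sqrt{\log N/(Nr^d)})$, simultaneously for all eigenvalues below $1/2$ and down to logarithmic degrees.

### 4.2 Population label prediction via node label prediction

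**Assumption 2** (Non-amplifying filters). Each filter satisfies $\|H_l(\lambda)\|\le1$ for all $\lambda$, and $C_{H_l}\le C_S$.

**Assumption 3** (Lipschitz nonlinearity and loss). The nonlinearity is $1$-Lipschitz with $\sigma(0)=0$. The loss $\ell(x,u)$ is $1$-Lipschitz in $u$, with $|\ell(x,0)|\le1$. The input has Euclidean norm $|f(x)|\le1$.

The label of $x$ enters through $\ell(x,\cdot)$. Neither labels nor inputs need to be smooth. The empirical risk, the statistical risk and the generalization gap over a class $\mathcal H$ are
$$\hat{\mathcal R}(\mathbf H)=\sum_im_i\,\ell(x_i,[u_L]_i),\qquad\mathcal R(\mathbf H)=\int\ell(x,f_L(x))\,d\pi(x),\qquad GA=\sup_{\mathbf H\in\mathcal H}|\hat{\mathcal R}(\mathbf H)-\mathcal R(\mathbf H)|.$$

**Theorem 3.** *Let Assumptions 1 and 3 hold. Let $\mathcal H$ contain all $L$-layer networks that satisfy Assumption 2 and have hidden widths at most $2^N$. If $\sigma$ is positively homogeneous, as ReLU is, the widths may be unrestricted. Let $0<\delta\le1/2$, and suppose that $\sqrt{\kappa/N}\log^{3/2}(N/\delta)\le c$. Then, with probability at least $1-\delta$,*
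$$GA+\sup_{\mathbf H\in\mathcal H}\|u_L-Tf_L\|_m\ \le\ C\,L\,(1+C_S)\sqrt{\frac\kappa N}\,\log^{3/2}\frac N\delta .$$

*Proof.* See Appendix E.

Combined with Theorem 2, this gives a gap of $\tilde O(L\sqrt{n/(d_{\min}N)})$ on every graph when $C_S$ is bounded. For independent nodes, unweighted risks are obtained by multiplying the loss by $w_{\min}/w(x)$. This multiplies the bound by the ratio of mean degree to minimum degree.

On a manifold the gap is $\tilde O(L/\sqrt{Nr^d})$. For a fixed kernel the exponent is $1/2$ in every dimension. At the bandwidth $r\approx N^{-1/(d+4)}$ of Wang et al. (2025), the gap is $\tilde O(LN^{-2/(d+4)})$. Our reference risk is that of the population graph with the same kernel, whereas theirs uses a differential operator. We do not estimate the deterministic bias between the two.

The theorem also locates the trade-off between discriminability and generalization. For $0<\theta\le1$, a filter that passes $\lambda$ and rejects $(1+\theta)\lambda$ can be chosen with $C_H=O(\theta^{-2})$, whatever the value of $\lambda$. The bound therefore charges only for relative frequency resolution. A filter may be arbitrarily steep near zero at no cost.

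### 4.3 Population classification via graph classification

Consider $K$ labeled population graphs with parameters $\kappa_b$, and one sampled graph with $N_b$ nodes from each. The network predicts the pooled value $\int f_L\,d\pi$ on a population graph and $\sum_im_i[u_L]_i$ on its sample. Each risk is the sum, over the $K$ graphs, of a $1$-Lipschitz loss of the prediction.

**Corollary 1.** *Suppose that Theorem 3 applies to each graph with $\delta/K$ in place of $\delta$. Then, with probability at least $1-\delta$,*
$$GA\le C\,L\,(1+C_S)\sum_{b=1}^K\sqrt{\kappa_b/N_b}\,\log^{3/2}(KN_b/\delta).$$

*Proof.* Apply Theorem 3 with $\ell(x,u)=u$ to each graph and take a union bound. ∎

## 5 Lower bounds

A disjoint union of cliques of degree $d_{\min}$ has $n/(d_{\min}+1)$ zero eigenvalues. Any graph that satisfies (ii) must have at least that many nodes. Hence the size in Theorem 2 is optimal up to logarithms at constant accuracy. The next theorem concerns independent nodes.

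**Theorem 4.**

*(a) Consider any weighted graph on $n\ge2$ nodes, sampled uniformly. If statement (i) of Theorem 1 holds with $\varepsilon=1/2$ and probability at least $1-1/(2n^2)$, then Assumption 1 holds with $\kappa=8N$.*

*(b) For $K\ge C$ and $N\ge CK\log K$, there is a population graph with $\kappa=18K$ such that, with probability at least $1/2$,*
$$\hat\lambda_{2K}/\lambda_{2K}\ge1+c\sqrt{K\log K/N}.$$

*(c) For $N\ge CK$, there are a population graph with $\kappa=6K$, an input, a loss and a one-layer ReLU network, satisfying Assumptions 2 and 3 with $C_S=0$, such that $\mathbb E|\hat{\mathcal R}-\mathcal R|\ge c\sqrt{K/N}$.*

*Proof.* See Appendix F.

By part (a) and Theorem 1, the smallest admissible $\kappa$ determines the sample size needed for (i) on each individual graph, up to a factor $O(\log(\kappa n))$. By part (b), the eigenvalue rate for independent nodes is sharp, including its logarithm, when $N$ is polynomial in $\kappa$.

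## 6 Conclusion

Node sampling preserves the bottom of the Laplacian spectrum with relative error, and neighborhood resistances determine how many nodes are needed. This yields generalization of wide, deep and long-range GNNs on arbitrary graphs. A manifold is one way to make these resistances even enough for independent sampling to work.

Three limitations remain. When degrees are bounded, $\kappa_*$ is of order $n$ and no reduction is obtained, which is unavoidable in the worst case. The design of Theorem 2 requires preprocessing the whole graph. Finally, every layer in (1) contains a neighborhood average, so Theorem 3 does not cover skip connections.

## Impact Statement

This work is theoretical and reports no experiments. It gives conditions under which training on a subgraph is a reliable substitute for training on the full graph.

## References

Amran, O., Gilat, T., and Levie, R. A graphop analysis of graph neural networks on sparse graphs: Generalization and universal approximation. arXiv:2602.08785, 2026.

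Armstrong, S. and Venkatraman, R. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv preprint, 2023.

Calder, J. and García Trillos, N. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.*, 60, 2022.

Censor-Hillel, K., Ghaffari, M., Giakkoupis, G., Haeupler, B., and Kuhn, F. Tight bounds on vertex connectivity under sampling. *ACM Trans. Algorithms*, 13, 2017.

Esser, P., Chennuru Vankadara, L., and Ghoshdastidar, D. Learning theory can (sometimes) explain generalisation in graph neural networks. *NeurIPS*, 2021.

Gama, F., Bruna, J., and Ribeiro, A. Stability properties of graph neural networks. *IEEE Trans. Signal Process.*, 68, 2020.

García Trillos, N., Gerlach, M., Hein, M., and Slepčev, D. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.*, 20, 2020.

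García Trillos, N., Li, C., and Venkatraman, R. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171, 2025.

Garg, V., Jegelka, S., and Jaakkola, T. Generalization and representational limits of graph neural networks. *ICML*, 2020.

Keriven, N., Bietti, A., and Vaiter, S. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.

Keriven, N. and Viegas, Y. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937, 2026.

Klein, P. and Young, N. E. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 44, 2015.

Koltchinskii, V. and Giné, E. Random matrix approximation of spectra of integral operators. *Bernoulli*, 6, 2000.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

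Li, H. and Schild, A. Spectral subspace sparsification. *FOCS*, 2018.

Loukas, A. Graph reduction with spectral and cut guarantees. *J. Mach. Learn. Res.*, 20, 2019.

Maskey, S., Levie, R., Lee, Y., and Kutyniok, G. Generalization analysis of message passing neural networks on large random graphs. *NeurIPS*, 2022.

Rudelson, M. Random vectors in the isotropic position. *J. Funct. Anal.*, 164, 1999.

Rudelson, M. and Vershynin, R. Sampling from large matrices: An approach through geometric functional analysis. *J. ACM*, 54, 2007.

Rudelson, M. and Vershynin, R. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61, 2008.

Ruiz, L., Chamon, L. F. O., and Ribeiro, A. Transferability properties of graph neural networks. *IEEE Trans. Signal Process.*, 71, 2023.

Spielman, D. A. and Srivastava, N. Graph sparsification by effective resistances. *SIAM J. Comput.*, 40, 2011.

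Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

von Luxburg, U., Belkin, M., and Bousquet, O. Consistency of spectral clustering. *Ann. Statist.*, 36, 2008.

Wang, Z., Cerviño, J., and Ribeiro, A. A manifold perspective on the statistical generalization of graph neural networks. *ICML*, 2025. arXiv:2406.05225.

Zeng, H., Zhou, H., Srivastava, A., Kannan, R., and Prasanna, V. GraphSAINT: Graph sampling based inductive learning method. *ICLR*, 2020.

## Appendix A. Notation and probabilistic tools

**Resistance vectors.** Write $k_x=k(x,\cdot)$. Since $P$ is compact, $\ker\Delta$ is finite-dimensional and the pseudoinverse $\Delta^+$ is bounded. Put $b_{xy}=(\Delta^+)^{1/2}(k_x-k_y)$. Signals in $\ker\Delta$ have zero energy, so $k_x-k_y\perp\ker\Delta$ for almost all $(x,y)$ with $k(x,y)>0$. For such pairs,
$$Pf(x)-Pf(y)=\langle b_{xy},\Delta^{1/2}f\rangle,\qquad R(x,y)=\|b_{xy}\|^2. \tag{2}$$

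Define
$$\Gamma(x)=\int k(x,y)\,b_{xy}\otimes b_{xy}\,d\pi(y),\qquad Q=\tfrac12\int\Gamma\,d\pi .$$
Condition (A2) reads $\|\Gamma(x)\|\le\kappa q(x)$. By (2), $\langle Q\Delta^{1/2}f,\Delta^{1/2}f\rangle=\mathcal E(Pf)$. Hence $Q$ equals $P^2$ on $(\ker\Delta)^\perp$ and vanishes on $\ker\Delta$. Taking traces gives an analogue of Foster's theorem:
$$\iint kR\,d\pi\,d\pi=2\operatorname{tr}Q\le2\iint k^2\,d\pi\,d\pi. \tag{3}$$

**The sample.** Put $\gamma=\kappa/(N-2)$. Let $\varepsilon_0=p\sqrt\gamma$ in general, and $\varepsilon_0=\sqrt{p\gamma}$ for independent nodes. Integrating (A1) in each variable gives $\kappa\ge1$ and $\kappa q(y)\ge1$. By the choice of constants in Theorems 1 and 3, we may therefore assume that $\varepsilon_0$ and $1/N$ are below any fixed absolute constant.

Given $x_i$, the other points have intensity $m_i\Lambda(x_i,y)\,d\pi(y)$. Therefore
$$\mathbb E\Big[\sum_ja_{ij}\Psi(x_i,x_j)\,\Big|\,x_i\Big]=m_i\int k(x_i,y)\Psi(x_i,y)\,d\pi(y),\qquad\mathbb E[m_i\varphi(x_i)]=\frac1N\int\varphi\,d\pi. \tag{4}$$
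By (A1) and symmetry, $k(x,y)\le\kappa\min(q(x),q(y))$ and $\|k_x\|^2\le\kappa q(x)$. Together with (A3), this gives almost surely
$$m_i\le\gamma,\qquad m_i\|k_{x_i}\|^2\le\gamma,\qquad a_{ij}\le\gamma\min(m_i,m_j),\qquad a_{ij}\|b_{ij}\|^2\le\gamma, \tag{5}$$
where $b_{ij}=b_{x_ix_j}$. For independent nodes, the last bound improves to $(\kappa+\kappa^2)/(N(N-1))\le2\gamma^2$.

Whenever we treat a sum over nodes as a sum of independent terms, we group the two nodes of each drawn pair. This at most doubles the bound on a term. Conditionally on $x_i$, its partner and the remaining pairs are still independent.

**Moments.** Write $\mathbb E_pY=(\mathbb E|Y|^p)^{1/p}$. Markov's inequality gives $\mathbb P(|Y|>e\,\mathbb E_pY)\le\delta/N$. A maximum over $N$ variables costs a factor $N^{1/p}\le e$ in $\mathbb E_p$.

Let $\xi_j$ be independent random signs. For independent $Z_j$ in a separable Banach space, symmetrization gives $\mathbb E_p\|\sum(Z_j-\mathbb EZ_j)\|\le2\,\mathbb E_p\|\sum\xi_jZ_j\|$. For fixed operators between Hilbert spaces, of total rank at most $N^3$, the noncommutative Khintchine inequality gives
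$$\mathbb E_p\Big\|\sum\xi_jZ_j\Big\|\lesssim\sqrt p\,\Big(\Big\|\sum Z_j^*Z_j\Big\|^{1/2}+\Big\|\sum Z_jZ_j^*\Big\|^{1/2}\Big). \tag{6}$$
This follows from Tropp (2012, Theorem 1.5), because $p\ge\log N$. The next lemma is the argument of Rudelson (1999).

**Lemma 1.** *Let $Z_j$ be at most $N$ independent positive semidefinite operators, each of rank at most $2N$. If $\|\sum\mathbb EZ_j\|\le v$ and $\mathbb E_p\max_j\|Z_j\|\le\beta$, then*
$$\mathbb E_p\Big\|\sum(Z_j-\mathbb EZ_j)\Big\|\lesssim\sqrt{pv\beta}+p\beta,\qquad\mathbb E_p\Big\|\sum Z_j\Big\|\lesssim v+p\beta.$$

*Proof.* Let $X$ be the first left-hand side. We have $\sum Z_j^2\preceq\max_j\|Z_j\|\sum Z_j$. Symmetrization, (6) and Cauchy–Schwarz give $X\lesssim\sqrt{p\beta(v+X)}$. Solving for $X$ proves both claims. ∎

The following form of decoupling is adapted to pairs. For a deterministic set $E$ of ordered index pairs, write $a^E_{ij}=a_{ij}\mathbb 1\{(i,j)\in E\}$.

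**Lemma 2.** *Let $\Psi_1,\dots,\Psi_N$ take values in a separable Banach space, with $\int k(x,y)\|\Psi_i(x,y)\|\,d\pi(y)<\infty$ for almost every $x$. Put*
$$S=\sum_i\Big[\sum_ja_{ij}\Psi_i(x_i,x_j)-m_i\int k(x_i,y)\Psi_i(x_i,y)\,d\pi(y)\Big].$$
*Then*
$$\mathbb E_p\|S\|\le20\max_E\,\mathbb E_p\Big\|\sum_j\xi_j\sum_ia^E_{ij}\Psi_i(x_i,x_j)\Big\|.$$

*Proof.* Let $Y_{ij}=a_{ij}\Psi_i(x_i,x_j)$ and $S_E=\sum_{(i,j)\in E}(Y_{ij}-\mathbb E[Y_{ij}\mid x_i])$. By (4), $S$ is this sum taken over all $i\neq j$. Consider two types of sets $E$.

- In the first type, $j$ has a given parity and $i$ is its partner.
- In the second type, $i$ ranges over a union $\mathcal I$ of drawn pairs, and $j$ ranges over the indices outside $\mathcal I$ of a given parity.

In either case, condition on the points that occur as a first index. The points that occur as a second index are then independent, and $Y_{ij}$ has mean $\mathbb E[Y_{ij}\mid x_i]$. Symmetrization bounds $\mathbb E_p\|S_E\|$ by twice the maximum in the statement.

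Now include each drawn pair in $\mathcal I$ by a fair coin. Then $S$ is the sum of the two terms of the first type, plus four times the average over $\mathcal I$ of the sum of the two terms of the second type. The total weight is $10$. ∎

## Appendix B. Concentration of the sampled graph

Define the following operators, which are self-adjoint for $\|\cdot\|_m$:
$$D=\operatorname{diag}(\hat d_i/m_i),\qquad(Au)_i=m_i^{-1}\sum_ja_{ij}u_j,\qquad B=D-A.$$
Then $\hat{\mathcal E}(u)=\langle u,Bu\rangle_m$. When $D$ is invertible, $\hat P=D^{-1}A$ and $\hat\Delta=D^{-1}B$.

For $0<\eta\le1/4$, let $\mathcal V$ be the span of the eigenfunctions of $P$ whose eigenvalues have modulus at least $\eta$. Each $f\in\mathcal V$ is evaluated pointwise as $P(P^{-1}f)$.

**Proposition 2.** *There is an absolute $\eta$ such that, with probability at least $1-5\delta/N$:*

*(a) $\|D-I\|\lesssim\varepsilon_0$;*

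*(b) $\|J^*J-P^2\|\lesssim\varepsilon_0$, where the adjoint refers to $\|\cdot\|_m$;*

*(c) $|\hat{\mathcal E}(Jf)-\mathcal E(Pf)|\lesssim\varepsilon_0\,\mathcal E(f)$ for all $f$;*

*(d) $\|BJf-J\Delta f\|_m\lesssim\varepsilon_0\sqrt{\mathcal E(f)}$ for all $f$;*

*(e) $\hat{\mathcal E}(z)\ge\frac23\|z\|_m^2$ for all $z$ that are $m$-orthogonal to $T\mathcal V$.*

*Proof.* We prove five moment bounds and apply Markov's inequality to each.

**(a) and (b).** Given $x_i$, the sum $\sum_ja_{ij}/m_i$ has mean $1$ and terms at most $\gamma$. The operator $J^*J=\sum_im_ik_{x_i}\otimes k_{x_i}$ has mean $P^2$ and terms of norm at most $\gamma$. Lemma 1 gives
$$\mathbb E_p\|D-I\|+\mathbb E_p\|J^*J-P^2\|\lesssim\sqrt{p\gamma}. \tag{7}$$

**(c).** Put
$$\Gamma_i=\sum_ja_{ij}\,b_{ij}\otimes b_{ij},\qquad\tau=\max_i\|\Gamma_i\|,\qquad\hat Q=\tfrac12\sum_i\Gamma_i .$$
Given $x_i$, the mean of $\Gamma_i$ is $m_i\Gamma(x_i)$, which has norm at most $\gamma$ by (A2). Lemma 1 and (5) give $\mathbb E_p\tau\lesssim p\gamma$ in general, and $\mathbb E_p\tau\lesssim\gamma+p\gamma^2$ for independent nodes. In both cases,
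$$p\,\mathbb E_p\tau\lesssim\varepsilon_0^2. \tag{8}$$

Let $X=\mathbb E_p\|\hat Q-Q\|$, which is finite by (5). We split
$$2(\hat Q-Q)=\sum_i\big[\Gamma_i-m_i\Gamma(x_i)\big]+\Big[\sum_im_i\Gamma(x_i)-2Q\Big].$$

For the first term, apply Lemma 2. The operators $Z_j=\sum_ia^E_{ij}b_{ij}\otimes b_{ij}$ satisfy $0\preceq Z_j\preceq\Gamma_j$, so $\sum Z_j^2\preceq2\tau\hat Q$. By (6) and (8), this term has moment $\lesssim\varepsilon_0\sqrt{1+X}$.

For the second term, draw independently for each $i$ a fresh copy of the other $N-1$ points from their law given $x_i$. Let $\Gamma_i'$ be the resulting copy of $\Gamma_i$. Its mean given the original sample is $m_i\Gamma(x_i)$. By Jensen's inequality, the second term has moment at most $\mathbb E_p\|\sum\Gamma_i'-2Q\|$. The $\Gamma_i'$ have rank at most $N$ and are independent across drawn pairs. By Lemma 1 and (8), this moment is $\lesssim\varepsilon_0$.

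Thus $X\lesssim\varepsilon_0\sqrt{1+X}$, and so $X\lesssim\varepsilon_0$. Claim (c) follows because $\hat{\mathcal E}(Jf)=\langle\hat Q\Delta^{1/2}f,\Delta^{1/2}f\rangle$.

**(d).** Let $\mathbf e_i$ be the standard basis of $\mathbb R^N$. Apply Lemma 2 to the rank-one operators
$$\Psi_i(x,y)g=\sqrt{Nq(x)}\,\langle b_{xy},g\rangle\,\mathbf e_i .$$
By (2), the $i$-th coordinate of $S\Delta^{1/2}f$ is $\sqrt{m_i}\,(BJf-J\Delta f)_i$. It therefore suffices to bound $\|S\|$.

The decoupled summands are $Z_jg=\sum_ia^E_{ij}m_i^{-1/2}\langle b_{ij},g\rangle\mathbf e_i$. By (5),
$$\sum_j|Z_jg|^2\le\gamma\sum_{i,j}a_{ij}\langle b_{ij},g\rangle^2=2\gamma\langle\hat Qg,g\rangle .$$
By Cauchy–Schwarz, $\langle v,Z_jg\rangle^2\le\big(\sum_ia_{ij}v_i^2/m_i\big)\langle\Gamma_jg,g\rangle$. Taking the supremum over unit $g$ and summing over $j$ gives
$$\sum_j\|Z_j^*v\|^2\le\tau\|D\|\,|v|^2 .$$
Now (6), (7), (8) and the bound on $X$ yield
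$$\mathbb E_p\|S\|\lesssim\sqrt{p\gamma\,\mathbb E_p\|\hat Q\|}+\sqrt{p\,\mathbb E_p\tau\;\mathbb E_p\|D\|}\lesssim\varepsilon_0 .$$

**(e).** We sample rows and then columns, as in Rudelson and Vershynin (2007). In this step assume $p\gamma\le\eta^2$. The implicit constants do not depend on $\eta$.

Let $(\theta_r,\phi_r)$ be the orthonormal eigenpairs of $P$ in $\mathcal V$, and let $k_0(x,y)=\sum_r\theta_r\phi_r(x)\phi_r(y)$. Bessel's inequality gives $\sum_r\theta_r^2\phi_r(x)^2\le\|k_x\|^2\le\kappa q(x)$. Hence
$$\|k_0(x,\cdot)\|^2\le\kappa q(x),\qquad|k_0(x,y)|\le\eta^{-1}\kappa\sqrt{q(x)q(y)},$$
and the second bound also holds on the diagonal.

Let $\tilde k=N^2q(x)q(y)k/\Lambda$, so that $0\le\tilde k\le2k$ and $a_{ij}=m_im_j\tilde k(x_i,x_j)$ for $i\neq j$. We have
$$\tilde k-k=\frac k\Lambda\big(2Nq(x)q(y)-Nq(x,y)\big),\qquad\frac k\Lambda\le\frac\gamma{Nq(x)} .$$
Thus $\int|\tilde k-k|\,d\pi(y)\le3\gamma$. By Schur's test, the kernel $k_1=\tilde k-k_0$ has operator norm at most $\eta+3\gamma\le4\eta$. Also $\|k_1(x,\cdot)\|^2\le9\kappa q(x)$.

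Define the matrix
$$M_{ij}=\frac{a_{ij}}{\sqrt{m_im_j}}-\sqrt{m_im_j}\,k_0(x_i,x_j).$$
Its entries have modulus at most $2\gamma/\eta$. Off the diagonal they equal $\sqrt{m_im_j}\,k_1(x_i,x_j)$. The $2\times2$ diagonal blocks indexed by the drawn pairs have norm at most $4\gamma/\eta\le4\eta$. The rest of $M$ is four times the average of $M^{\mathcal I}=(M_{ij}\mathbb 1\{i\in\mathcal I,j\notin\mathcal I\})$ over unions $\mathcal I$ of drawn pairs.

Fix $\mathcal I$, and let $c_j$, for $j\notin\mathcal I$, be the columns of $M^{\mathcal I}$. Given $x_j$, the sum $|c_j|^2=\sum_{i\in\mathcal I}M_{ij}^2$ has mean at most $9\gamma$ and terms at most $4\gamma^2/\eta^2$. Lemma 1 gives $\mathbb E_p\max_j|c_j|^2\lesssim\gamma$.

Given $(x_i)_{i\in\mathcal I}$, equation (4) shows that the mean of $\sum_jc_jc_j^\top$ is dominated by the Gram matrix of the functions $\sqrt{m_i}\,k_1(x_i,\cdot)$, $i\in\mathcal I$. That matrix has norm
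$$v=\Big\|\sum_{i\in\mathcal I}m_i\,k_1(x_i,\cdot)\otimes k_1(x_i,\cdot)\Big\|,$$
and Lemma 1 gives $\mathbb E_pv\lesssim\eta^2+p\gamma\lesssim\eta^2$. Apply Lemma 1 conditionally to $\sum_jc_jc_j^\top$, and then take $\mathbb E_p$ over the conditioning. This gives $\mathbb E_p(\|M^{\mathcal I}\|^2)\lesssim\eta^2+p\gamma\lesssim\eta^2$.

We conclude that $\mathbb E_p\|M\|\le C_1\eta$ with $C_1$ absolute. Fix $\eta=\min(1/4,\,1/(4eC_1))$. Then $\|M\|\le1/4$ except with probability $\delta/N$. If $z$ is $m$-orthogonal to $T\mathcal V$, the $k_0$ term vanishes on $z$, so $\sum_{i,j}a_{ij}z_iz_j\le\frac14\|z\|_m^2$. Together with (a), this proves (e). ∎

## Appendix C. Proof of Theorem 1

Work on the event of Proposition 2. Statement (i) is (a)–(c). Let $\|u\|_{\hat d}^2=\sum_i\hat d_i|u_i|^2$. This norm is within a factor $1+O(\varepsilon_0)$ of $\|\cdot\|_m$, and it makes $\hat\Delta$ self-adjoint.

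**Eigenvalues.** For $f\in\mathcal V$, let $g=P^{-1}f\in\mathcal V$. Then $Tf=Jg$, $\|g\|\le\|f\|/\eta$ and $\mathcal E(g)\le\mathcal E(f)/\eta^2$. By (b) and (c),
$$\|Tf\|_m^2=(1+O(\varepsilon_0))\|f\|^2,\qquad\hat{\mathcal E}(Tf)=(1+O(\varepsilon_0))\,\mathcal E(f).$$
Let $\mathcal Z$ be the $m$-orthogonal complement of $T\mathcal V$. Since $J\Delta g\in T\mathcal V$, claims (d) and (e) give, for $z\in\mathcal Z$,
$$|\langle BTf,z\rangle_m|=|\langle BJg-J\Delta g,z\rangle_m|\lesssim\varepsilon_0\sqrt{\mathcal E(f)\,\hat{\mathcal E}(z)} .$$
Hence the bijection $U(f,z)=Tf+z$ from $\mathcal V\oplus\mathcal Z$ to $(\mathbb R^N,\|\cdot\|_{\hat d})$ satisfies
$$\begin{aligned}\|U(f,z)\|_{\hat d}^2&=(1+O(\varepsilon_0))\big(\|f\|^2+\|z\|_m^2\big),\\ \hat{\mathcal E}(U(f,z))&=(1+O(\varepsilon_0))\big(\mathcal E(f)+\hat{\mathcal E}(z)\big).\end{aligned} \tag{9}$$

Let $\Delta'$ be the operator on $\mathcal V\oplus\mathcal Z$ with quadratic form $\mathcal E(f)+\hat{\mathcal E}(z)$. By (9) and the min–max principle, each ordered eigenvalue of $\hat\Delta$ is within a factor $1+O(\varepsilon_0)$ of the corresponding eigenvalue of $\Delta'$. We have $\Delta'=\Delta$ on $\mathcal V$, while $\Delta'\succeq2/3$ on $\mathcal Z$ and $\Delta\succeq3/4$ on $\mathcal V^\perp$. So $\Delta'$ and $\Delta$ have the same eigenvalues below $1/2$. Truncating at $1/2$ proves (ii).

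**Resolvents at every scale.** For $t>0$, let $\hat G=(I+t\hat\Delta)^{-1}$, and define $G$ and $G'$ likewise from $\Delta$ and $\Delta'$. We claim that, uniformly in $t$,
$$\|\hat GJ-JG\|\lesssim\varepsilon_0 . \tag{10}$$

By (9), $U^*(I+t\hat\Delta)U$ lies between $(1\pm C\varepsilon_0)(I+t\Delta')$. Inverting gives $\|U^{-1}\hat G(U^*)^{-1}-G'\|\lesssim\varepsilon_0$. Since $\|U^*U-I\|\lesssim\varepsilon_0$, we obtain $\|\hat GU-UG'\|\lesssim\varepsilon_0$. Applying this to $(Pf,0)$ proves (10) on $\mathcal V$.

On $\mathcal V^\perp$, use the identity
$$\hat GJ-JG=\hat G\,(J\Delta-\hat\Delta J)\,tG .$$
Here $tG$ has norm at most $4/3$ on $\mathcal V^\perp$. Moreover,
$$\hat\Delta J-J\Delta=D^{-1}(BJ-J\Delta)+(D^{-1}-I)J\Delta$$
has norm $\lesssim\varepsilon_0$ by (a), (b) and (d). This proves (10).

**Filters.** Let $\psi(y)=(2-1/y)_+^2$ on $(0,1]$, so that $\psi(G)=(I-t\Delta)_+^2$. The function $\psi$ extends to a compactly supported function on $\mathbb R$ with two weak derivatives in $L^2$. Its Fourier transform therefore satisfies $\int|\omega|\,|\mathcal F\psi(\omega)|\,d\omega<\infty$. Duhamel's formula gives
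$$\|e^{i\omega\hat G}J-Je^{i\omega G}\|\le|\omega|\,\|\hat GJ-JG\| .$$
By Fourier inversion and (10), uniformly in $t$,
$$\big\|(I-t\hat\Delta)_+^2J-J(I-t\Delta)_+^2\big\|\lesssim\varepsilon_0 . \tag{11}$$

Finally, if $C_H<\infty$, there is a constant matrix $H_\infty$ such that
$$H(\lambda)=H_\infty-\frac12\int_0^\infty(1-\lambda/y)_+^2\,y^2H'''(y)\,dy .$$
Indeed, the last term is bounded and continuous on $[0,\infty)$ and has third derivative $H'''$. It thus differs from $H$ by a bounded quadratic polynomial, which is constant. The matrix $H_\infty$ commutes with $J$. Integrating (11), with $t=1/y$, proves (iii). ∎

## Appendix D. Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** We have $\iint k^2\le\iint k(x,y)s(y)=\kappa_*$. By (3), the normalizing constant of the design satisfies
$$Z=\iint kR+2\kappa_*\le4\kappa_* .$$
The marginal satisfies $Zq(x)\ge s(x)+\int k(x,y)R(x,y)\,d\pi(y)$. The first summand gives (A1). The second gives (A2), by (2). The inequality $kR\le Zq(x,y)$ gives (A3).

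For a finite graph, apply Theorem 1 with $\delta=1/2$, and merge repeated copies of a node by adding their masses and edge weights. Copies of a node are nonadjacent and have identical weights to all other nodes. So $\hat P$ acts as the transition operator of the merged graph on vectors that are constant on copies, and it vanishes on their orthogonal complement. Merging therefore removes only eigenvalues of $\hat\Delta$ equal to $1$, and it preserves (i)–(iii). ∎

**Proof of Proposition 1.** For independent nodes, $\mathcal E(f)=\frac12\iint W(x,y)(f(x)-f(y))^2\,d\mu\,d\mu$, and Assumption 1 becomes
$$W(x,y)\le\kappa w(x),\qquad\int W(x,y)(Pf(x)-Pf(y))^2\,d\mu(y)\le\kappa\,\mathcal E(f),\qquad WR\le\kappa+\kappa^2 . \tag{12}$$
These conditions are invariant under scaling of $W$, so we need not normalize it.

(a) The first condition follows from $W\le1$. The triangle inequality gives $W(x',x)W(x,y)W(y,y')\le W(x',y')$. By Jensen's inequality,
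$$W(x,y)(Pf(x)-Pf(y))^2\le\iint\frac{W(x',y')}{w(x)w(y)}(f(x')-f(y'))^2\,d\mu(x')\,d\mu(y')\le\frac{2\mathcal E(f)}{w_{\min}^2}.$$
This gives the third condition.

For the second, use $(Pf(x)-Pf(y))^2\le2(Pf(x)-f(y))^2+2(\Delta f(y))^2$. The first part is a variance, so the triangle inequality gives
$$\int W(x,y)(Pf(x)-f(y))^2\,d\mu(y)=\iint\frac{W(x,y)W(x,z)}{2w(x)}(f(y)-f(z))^2\,d\mu(y)\,d\mu(z)\le\frac{\mathcal E(f)}{w_{\min}} .$$
Since $\Delta^2\preceq2\Delta$, the second part satisfies
$$\int W(x,y)(\Delta f(y))^2\,d\mu(y)\le w_{\min}^{-1}\int(\Delta f)^2w\,d\mu\le2\mathcal E(f)/w_{\min}.$$
The total is at most $6\mathcal E(f)/w_{\min}$.

(b) Here constants may depend on $c_0$ and $d$. Put $v=r^d$. Summing over annuli gives
$$v\lesssim w(x)\le\int W(x,y)(1+\varrho(x,y)/r)^2\,d\mu(y)\lesssim v .$$
Let $\mathcal E(f)\le1$, and let $\bar f(x)$ be the mean of $f$ on $B(x,r/3)$. Jensen's inequality and the lower bound on $W$ give
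$$\int(f-\bar f)^2\,d\mu\lesssim v^{-1},\qquad|\bar f(x)-\bar f(y)|\lesssim v^{-1}\quad\text{if }\varrho(x,y)\le r/3 .$$
Chaining along a geodesic yields $|\bar f(x)-\bar f(y)|\lesssim(1+\varrho(x,y)/r)/v$ for all $x,y$. It follows that $|P\bar f-\bar f|\lesssim v^{-1}$. Also $|P(f-\bar f)|^2\lesssim v^{-1}\int(f-\bar f)^2\,d\mu\lesssim v^{-2}$. Therefore
$$R(x,y)\lesssim(1+\varrho(x,y)/r)^2v^{-2}.$$
Hence $W/w\lesssim v^{-1}$, $\int WR\,d\mu(y)\lesssim v^{-1}$ and $WR\lesssim v^{-2}$, which imply (12).

(c) After normalization, $w=1$ and $W=n/d_{\min}$ on edges. By symmetry, $R$ has the same value on all edges. By (3), that value is at most $2n/d_{\min}$. This implies (12). ∎

## Appendix E. Proof of Theorem 3

Put $\omega=p^{3/2}\sqrt\gamma\ge\varepsilon_0$. By Lemma 1, $\mathbb E_p\sum_im_i\lesssim1$. For a set $E$ as in Lemma 2, define
$$c_j=\big(a^E_{ij}/\sqrt{m_im_j}\big)_{i\le N}\in\mathbb R^N,\qquad c_j'=\sqrt{m_j}\,k_{x_j}\in L^2(\pi).$$
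By (5) and Cauchy–Schwarz,
$$|c_j|^2\le\gamma\|D\|,\qquad\sum_j\langle c_j,v\rangle^2\le\|D\|^2|v|^2,\qquad\|c_j'\|^2\le\gamma . \tag{13}$$

**Step 1: the input.** Apply Lemma 2 with $\Psi_i(x,y)=\sqrt{Nq(x)}\,\mathbf e_i\otimes f(y)$, in the Euclidean norm. The decoupled sum is $\sum_j\xi_j\sqrt{m_j}\,c_j\otimes f(x_j)$. Its summands have total squared norm at most $\gamma\|D\|\sum_jm_j$. By (6) and (7),
$$\mathbb E_p\|ATf-Jf\|_m\lesssim\sqrt{p\gamma}. \tag{14}$$

**Step 2: one hidden feature.** For a fixed $1$-Lipschitz function $\varphi$ with $\varphi(0)=0$, we claim that
$$\mathbb E_p\sup_{\|g\|\le1}\big\|(AT-J)\,\varphi(Pg)\big\|_m\lesssim\omega, \tag{15}$$
where $g$ ranges over scalar signals. The chaining below follows Rudelson and Vershynin (2008).

By separability and monotone convergence, it suffices to treat finite sets of signals $g$. Apply Lemma 2 with $\Psi_i(x,y)=\big(\sqrt{Nq(x)}\,\varphi(Pg(y))\,\mathbf e_i\big)_g$, normed by the maximum over $g$. It remains to bound the supremum, over $|v|\le1$ and $\|g\|\le1$, of
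$$X(v,g)=\sum_j\xi_j\,\langle c_j,v\rangle\,\sqrt{m_j}\,\varphi(Pg(x_j)).$$
Condition on the sample. We have $\sum_jm_j\varphi(Pg(x_j))^2\le\|J\|^2$. Together with (13), this shows that $X$ has sub-Gaussian increments for the pseudometric
$$\|J\|\max_j|\langle c_j,v-v'\rangle|+\|D\|\max_j|\langle c_j',g-g'\rangle| .$$

Consider $N$ vectors of norm at most $\alpha$ in a Hilbert space, and the seminorm given by the largest absolute inner product with them. Let $\mathcal N(y)$ be the covering number of the unit ball in this seminorm at radius $\alpha y$, for $0<y\le1$. The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) bounds $\alpha y\sqrt{\log\mathcal N(y)}$ by a constant times the Gaussian mean of the seminorm, which is $\lesssim\alpha\sqrt{\log N}$. Comparing volumes in the span of the vectors gives $\mathcal N(y)\le(3/y)^N$. Using the first bound for $y\ge1/N$ and the second for $y<1/N$, we find
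$$\int_0^1\sqrt{\log\mathcal N(y)}\,dy\lesssim\log^{3/2}N .$$

Since $X(0,0)=0$, Dudley's inequality (ibid., Chapter 11) bounds $\mathbb E_p\sup|X|$ by a constant times the sum of the entropy integral and $\sqrt p$ times the diameter. The conditional moment is therefore
$$\lesssim p^{3/2}\sqrt\gamma\,\big(\|J\|\,\|D\|^{1/2}+\|D\|\big).$$
Taking moments over the sample and using (7) proves (15).

**Step 3: the loss.** We claim that
$$\mathbb E_p\sup_{\|g\|\le1}\Big|\sum_im_i\,\ell\big(x_i,\sigma(Pg(x_i))\big)-\int\ell\big(x,\sigma(Pg(x))\big)\,d\pi(x)\Big|\lesssim\sqrt{p\gamma}. \tag{16}$$
Treat odd and even indices separately, so that the points are independent, and symmetrize. The contraction principle (ibid., Theorem 4.12) states that composing each coordinate of a Rademacher process with a $1$-Lipschitz map that fixes $0$ at most doubles the moments of its absolute supremum. After subtracting $\ell(x_i,0)$, it leaves the moments of
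$$\Big\|\sum_i\xi_im_ik_{x_i}\Big\|\qquad\text{and}\qquad\Big|\sum_i\xi_im_i\ell(x_i,0)\Big| .$$
By (5), the summands of each have total squared norm at most $\gamma\sum_im_i$. Now (6) gives (16).

**Step 4: all widths.** Apply Markov's inequality to $\sum_im_i$, to (14) and to (16). Apply it also to (15) with $\varphi(y)=\sigma(ty)/t$, for each $t\in\{2^{-j}:0\le j<N/2\}$. Including Proposition 2, the total failure probability is at most $(8+N/2)\delta/N\le\delta$. We work on the remaining event.

Let $g=(g^1,\dots,g^F)$ have $\|g\|\le1$ and $F\le2^N$. For each coordinate $b$, let $t_b$ be the smallest of the scales above with $t_b\ge\|g^b\|$. Then $\sum_bt_b^2\le4\|g\|^2+4F2^{-N}\le8$. Applying Step 2 to each $g^b/t_b$ gives
$$\|(AT-J)\,\sigma(Pg)\|_m\lesssim\omega .$$
If $\sigma$ is positively homogeneous, we may take $t_b=\|g^b\|$ and discard zero coordinates, so no restriction on $F$ is needed.

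By Assumptions 2 and 3, each $f_l$ with $l\ge1$ has the form $\sigma(Pg)$ with $\|g\|\le1$, and $\|f_l\|\le1$ for all $l$. Moreover,
$$\hat PT-J=D^{-1}(AT-J)+(D^{-1}-I)J .$$
Using Step 1 for $l=0$, we obtain, for every network and every $l$,
$$\|(\hat PT-J)f_l\|_{\hat d}\lesssim\omega . \tag{17}$$

**Step 5: all layers.** At layer $l$, the difference between the sampled preactivation and the restriction of the population preactivation is
$$H_l(\hat\Delta)\hat P\,(u_{l-1}-Tf_{l-1})+H_l(\hat\Delta)(\hat PT-J)f_{l-1}+\big(H_l(\hat\Delta)J-JH_l(\Delta)\big)f_{l-1}.$$
The maps $\sigma$, $\hat P$ and $H_l(\hat\Delta)$ are nonexpansive for $\|\cdot\|_{\hat d}$. By (17) and Theorem 1(iii),
$$\|u_l-Tf_l\|_{\hat d}\le\|u_{l-1}-Tf_{l-1}\|_{\hat d}+C(1+C_S)\,\omega .$$
Summing over layers gives $\|u_L-Tf_L\|_m\lesssim L(1+C_S)\omega$.

Replacing $u_L$ by $Tf_L$ changes the empirical risk by at most $(\sum_im_i)^{1/2}\|u_L-Tf_L\|_m$. Step 3 bounds the remaining difference from the statistical risk. ∎

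## Appendix F. Proof of Theorem 4

(a) On the event in (i), $\hat d_i\le2m_i$ for all $i$, and $\hat{\mathcal E}(Jf)\le2\mathcal E(f)$ for all $f$. The event $\{x_1=x,\ x_2=y\}$ has probability $n^{-2}$, so it intersects that event. Keeping only the edge $\{1,2\}$ gives
$$W(x,y)\le2Nw(x),\qquad W(x,y)R(x,y)\le2N(N-1).$$
These imply the first and third conditions in (12).

Now fix $x$ and a signal $f$ with $\mathcal E(f)\le1$, and condition on $x_1=x$. The variable
$$Y=\sum_{j\ge2}a_{1j}(Pf(x)-Pf(x_j))^2$$
is a sum of independent terms in $[0,2]$, so its variance is at most $2\,\mathbb EY$. Also $Y\le2$ with probability at least $3/4$. If $\mathbb EY>8$, Chebyshev's inequality would give $\mathbb P(Y\le2)<1/2$. Hence
$$\frac1N\int W(x,y)(Pf(x)-Pf(y))^2\,d\mu(y)=\mathbb EY\le8,$$
which is the second condition.

(b) Take $K$ components, each consisting of two points with masses $1/(3K)$ and $2/(3K)$. Set $W(x,x)=1$. Set $W=\alpha=1/(4N)$ between the two points of a component, and $W=0$ otherwise. Proposition 1(a) gives $\kappa=18K$. Each component has eigenvalues $0$ and
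$$\lambda_{2K}=\frac{2\alpha}{1+2\alpha}+\frac\alpha{2+\alpha}\le\frac52\alpha .$$

By Chernoff's bound, with probability at least $0.9$, every point is drawn at least twice and every component is drawn between $N/(2K)$ and $2N/K$ times. A sampled component with counts $n_1,n_2\ge2$ has exactly two eigenvalues below $1/2$. They are $0$ and
$$\frac{\alpha n_2}{n_1-1+\alpha n_2}+\frac{\alpha n_1}{n_2-1+\alpha n_1}\ge\alpha\Big(\frac{n_2}{n_1}+\frac{n_1}{n_2}\Big).$$

Given the component totals $\nu=n_1+n_2$, the counts $n_1$ are independent with law $\mathrm{Bin}(\nu,1/3)$. The reverse Chernoff bound of Klein and Young (2015) states that
$$\mathbb P\big(n_1\le(1-t)\nu/3\big)\ge e^{-3t^2\nu}\qquad\text{if }t\le1/2\text{ and }t^2\nu\ge9 .$$
Take $t^2=K\log K/(12N)$. For totals in the stated range, this probability is at least $K^{-1/2}$. So some component has such a deviation with conditional probability at least $1-e^{-\sqrt K}$. In that component $n_2/n_1\ge2+3t$, and therefore $\hat\lambda_{2K}/\lambda_{2K}\ge1+0.9\,t$.

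(c) Take $K$ components, each consisting of two points of mass $1/(2K)$. Let $W=1$ within components, including the diagonal, and $W=0$ otherwise. Proposition 1(a) gives $\kappa=6K$, and $m_i=1/N$. Let $f=\pm1$ on the two points of each component, let $H_1=1$, and let $\ell(x,u)=|u|$. Since $Pf=0$, the statistical risk is zero.

At a sampled node with $\nu\ge1$ neighbors, the output is the positive part of the mean of $\nu$ independent signs. By Khintchine's inequality, its expectation is at least $c/\sqrt\nu$. We have $1\le\nu\le4N/K$ with probability at least $1/2$. Hence $\mathbb E\hat{\mathcal R}\ge c\sqrt{K/N}$. ∎
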